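\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ccap}{\mathsf{cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}

\begin{document}
\title{\textbf{Rotating repair and the capacity of\\ large dynamical storage networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the dynamical storage model of Elishco and Barg, nodes fail at Poisson times, and the repair bandwidth of each helper is constrained only on average over time. We study its functional-repair capacity when $n\to\infty$, $k/n\to\kappa\in(0,1)$, and the nodes form finitely many bandwidth classes of positive density. With unconstrained storage, we show that the capacity is asymptotically
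$1-\frac{\kappa(1-\kappa)^2}{(2-\kappa)^3}\eps^2+O(\eps^3)$
times that of the homogeneous network with the same total bandwidth, where $\eps$ is the largest relative deviation of a bandwidth from the mean. The converse covers all history-dependent policies. It is met by a policy whose downloads oscillate with the age of the helper. For $\eps\le 1/3$ this policy attains at least $80/81$ of the homogeneous capacity at every rate.

We also find the exact limiting capacity for a data collector that knows the failure history and chooses its $k$ nodes, provided that the bandwidths are equal or the storage is large enough. With equal bandwidths and $\kappa\ge1/2$, minimum storage then needs half the bandwidth of minimum-storage regenerating codes.
\end{abstract}

\section{Introduction}

How much data a storage network can maintain depends on the traffic that it can spend on replacing failed nodes. Dimakis et al.~\cite{Dimakis} determined this amount when all helpers send the same number of symbols and any $k$ of the $n$ nodes must recover the file. Networks with unequal helpers were treated by Akhlaghi et al.~\cite{Akhlaghi} and by Ernvall et al.~\cite{Ernvall}. The latter authors found the capacity when every helper sends its own fixed amount, and proved that it is at most the capacity of the homogeneous network with the same total resources.

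Elishco and Barg \cite{EB} proposed to treat the bandwidth of a helper as a budget, to be met on average over a random sequence of failures. For two classes of nodes they showed that this freedom increases the capacity. They also proved the homogeneous upper bound for policies that depend on the last failed node, and remarked that it extends to policies that depend on the order of the latest failures. A wide gap remained between their bounds, and they left the optimization of the policy open. The same paper introduces a data collector that knows the state of the network, and asks what happens when a recently repaired node is less likely to fail.

Repair that depends on the past also appears in work on homogeneous networks. Ahmad and Wang \cite{Ahmad} and Hollmann \cite{Hollmann} study the choice of helpers under worst-case failures. Luby \cite{Luby} bounds the read rate of an arbitrary repairer under random failures. Gao and Shum \cite{Gao} construct time-varying codes that attain the tradeoff of \cite{Dimakis}. We know of no earlier matching bounds for the heterogeneous model of \cite{EB} at a fixed rate $\kappa\in(0,1)$.

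In this work we consider large networks of rate $\kappa$ with finitely many classes of positive density. Let $\bar\beta$ be the mean budget and let $\eps$ be the largest relative deviation from it. Our main result is that, with unconstrained storage, every limit point of the capacity divided by $n^2$ equals
\begin{equation}\label{eq:intro}
\bar\beta\kappa\Big(1-\frac\kappa2\Big)\Big(1-\frac{\kappa(1-\kappa)^2}{(2-\kappa)^3}\,\eps^2+O(\eps^3)\Big).
\end{equation}
The coefficient of $\eps^2$ never exceeds $1/27$, whereas the static policy has a loss of order $\eps$. Thus the homogeneous bound is tight to first order, and the second-order loss is governed by the most deviant class rather than by the variance of the budgets. Memory is needed to attain \eqref{eq:intro}. For the best policy that looks only at the failed node, the coefficient of $\eps^2$ is larger by the factor $(2/\kappa-1)^2$.

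To prove the lower bound, we place each newcomer at a point of a Hilbert space and let it download its squared distance from each helper. One inequality per repair then controls all cuts, for all failure sequences. Letting the points rotate with time moves the upload burden between the classes at little cost. The converse uses a random collector built from Rudin--Shapiro sequences \cite{Golay,Rudin}. Bounding cuts through vector labels is a familiar idea in spectral and semidefinite methods \cite{Hoffman,GW}, and converses that average over random failures appear in \cite{Luby,EB}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:fixed} proves \eqref{eq:intro} and its memoryless counterpart. In Section~\ref{sec:memory} we find the limiting capacity for a state-aware collector. That result covers every storage size when the budgets are equal, and all budgets when the storage is large enough. In Section~\ref{sec:aging} we show that a large homogeneous network with unconstrained storage beats the cut-set bound of \cite{Dimakis} if the lifetimes have a density and begin with a failure-free period.

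\section{Model Definition}\label{sec:model}

\subsection{Failures and repair policies}
Each of $n$ nodes fails at the points of its own Poisson process of rate $1$, independently of the others, and is replaced at once. We call each incarnation of a node a \emph{vertex}. A vertex $v$ is born at time $t_v$ and is \emph{active} until its node fails again. Its \emph{age} at time $t$ is $t-t_v$. The $n$ \emph{initial} vertices are born at time $0$.

A newcomer $v$ downloads a real amount $h(u,v)\ge0$ from each $u$ in the set $H_v$ of the other $n-1$ active vertices. A \emph{policy} specifies these amounts as functions of the times and identities of the failures up to and including $t_v$. It is \emph{memoryless} if $h(u,v)$ depends only on the two nodes involved. Every node has a positive \emph{budget}. A policy is \emph{admissible} if, almost surely and for every node, the upper limit as $l\to\infty$ of its average upload over the first $l$ failures in the network is at most its budget.

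\subsection{Retrieval and capacity}
The information flow graph contains, for each vertex $v$, an edge $v_{\rm in}\to v_{\rm out}$ whose weight is the storage size $\alpha$. It also contains edges $u_{\rm out}\to v_{\rm in}$ of weight $h(u,v)$, and edges of infinite weight from a source to $v_{\rm in}$ for every initial $v$. When $\alpha=\infty$ we identify $v_{\rm in}$ with $v_{\rm out}$. For a set $S$ of vertices, let $r(S)$ be the minimum weight of a cut between the source and $\{v_{\rm out}:v\in S\}$. Later repairs do not change $r(S)$.

\begin{definition}
A policy \emph{supports} the file size $M$ if almost surely, at all times, $r(D)\ge M$ for every set $D$ of $k$ active vertices. The \emph{capacity} $\ccap$ is the supremum of the sizes supported by admissible policies. The \emph{state-aware capacity} $\ccap^m$ is defined in the same way, with ``some set $D$'' in place of ``every set $D$.''
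\end{definition}

As in \cite{EB}, capacity is defined through cuts, which corresponds to functional repair. Over any prescribed number of repairs, it is approached by random linear network coding with a large field and fine subpacketization \cite{Ho}.

Truncating the downloads at $M$ does not affect the condition $r(D)\ge M$, so in upper bounds we assume $h\le M$. The upload per unit time is then uniformly integrable. Since failures occur at total rate $n$, the amount $U(T)$ uploaded during $[0,T]$ by a node with budget $\beta$ satisfies
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\E\, U(T)/T\le n\beta .
\end{equation}

\subsection{Large networks}
Throughout, $n\to\infty$ and $k/n\to\kappa\in(0,1)$. The nodes form a fixed number of classes. Class $j$ has budget $\beta_j$, and its fraction of the nodes tends to $\nu_j>0$. Put
\[
\bar\beta=\sum_j\nu_j\beta_j,\qquad \delta_j=\frac{\beta_j}{\bar\beta}-1,\qquad \eps=\max_j|\delta_j|,\qquad \rho=\frac{1-\kappa}{2-\kappa},\qquad c_0=\bar\beta\kappa\Big(1-\frac\kappa2\Big).
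\]
Let $\lc$ and $\uc$ be the lower and upper limits of $\ccap/n^2$. The number $c_0$ is the normalized cut-set bound of \cite{Dimakis} for $\alpha=\infty$ and equal downloads $\bar\beta$.

\section{The Fixed-Cost Model}\label{sec:fixed}

In this section $\alpha=\infty$, as in \cite{EB}. The fixed-cost model of that paper is the case of two classes.

\begin{theorem}\label{thm:main}
Let $\Lambda=\kappa(1-\kappa)^2/(2-\kappa)^3$.

(a) If $\eps<1/2$, then
\[
\lc\ge c_0\Big(1-\frac{\Lambda\eps^2}{1-2\eps}\Big).
\]

(b) There is a constant $C$, depending only on $\kappa$ and the $\nu_j$, such that
\[
\uc\le c_0(1-\Lambda\eps^2+C\eps^3).
\]
Moreover, $\uc<c_0$ whenever $\eps>0$.
\end{theorem}

The maximum of $\Lambda$ is $1/27$, attained at $\kappa=1/2$. Hence $\frac{80}{81}c_0\le\lc\le\uc\le c_0$ for all $\kappa$ and all $\eps\le1/3$.

For comparison, the static policy, in which every helper always sends its budget, supports $\sum_l\min(l-1,k)\beta_{(l)}$ and no more \cite[Thm.~8]{Ernvall}. Here $\beta_{(1)}\ge\dots\ge\beta_{(n)}$ are the budgets of the nodes. Its relative loss is of order $\eps$.

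\begin{example}\label{ex:one}
Scale up the running example of \cite{EB}: two classes of equal size, budgets $2$ and $1$, and $\kappa=0.65$. To three decimal places, the normalized static capacity is $0.564$, and the lower bound of \cite[Thm.~4]{EB} is $0.572$. Theorem~\ref{thm:main} gives $\lc\ge0.651$, while $c_0=0.658$.
\end{example}

In the proofs we scale the budgets so that $\bar\beta=1$. Then $c_0\Lambda=\kappa^2\rho^2/2$.

\subsection{A rotating repair protocol}
We need two lemmas. The first holds for every $k<n$ and every sequence of failures.

\begin{lemma}\label{lem:dist}
Assign to every vertex $v$ a point $Z_v$ of a real Hilbert space, and let $h(u,v)=\|Z_u-Z_v\|^2$. Suppose that every newcomer $v$ satisfies
\begin{equation}\label{eq:birth}
\sum_{u\in H_v}\|Z_u-Z_v\|^2\ge \frac Mk+k\|Z_v\|^2 .
\end{equation}
Then $r(D)\ge M$ at all times for every set $D$ of $k$ active vertices.
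\end{lemma}

\begin{IEEEproof}
For a set $S$ of $l\le k$ vertices, put $Q=\sum_{u\in S}\|Z_u\|^2$, $\Sigma=\sum_{u\in S}Z_u$, and
\[
f(S)=\sum_{u\in S}\Big(\frac Mk+k\|Z_u\|^2\Big)-\sum_{\{u,u'\}\subseteq S}\|Z_u-Z_{u'}\|^2=\frac{lM}k+(k-l)Q+\|\Sigma\|^2 .
\]
In particular, $f(S)\ge M$ if $l=k$. If $l<k$ and $v\notin S$, completing the square gives
\[
f(S\cup\{v\})-f(S)=\frac Mk-Q+\frac{\|(k-l)Z_v+\Sigma\|^2-\|\Sigma\|^2}{k-l}\ge\frac{M-f(S)}{k-l}.
\]
So $f(S\cup\{v\})$ is at least a convex combination of $f(S)$ and $M$. Therefore $\min(M,f)$ is nondecreasing under inclusion on sets of size at most $k$.

Consider a cut of finite weight whose sink side $T$ contains $D$. It contains no initial vertex. Go through the failures and births in chronological order. Let $S$ be the set of active vertices in $T$, and let $w$ be the weight of the cut edges created so far. At first $S$ is empty. Its size changes by at most one at each step and eventually reaches $k$. We claim that $w\ge\min(M,f(S))$ up to and including the first such moment, which implies $w\ge M$.

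The failure of a vertex of $S$ preserves the claim, by monotonicity. The birth of a vertex $v\in T$ increases $w$ by $\sum_{u\in H_v\setminus S}\|Z_u-Z_v\|^2$. This amount is nonnegative, and by \eqref{eq:birth} it is at least $f(S\cup\{v\})-f(S)$. So the claim is again preserved.
\end{IEEEproof}

For complex numbers write $\langle z,z'\rangle=\operatorname{Re}z\overline{z'}$.

\begin{lemma}\label{lem:rot}
Let $\omega\ge0$, $z_j\in\mathbb C$ and $s_j\ge|z_j|^2$. Put $\zeta=\sum\nu_jz_j$, $\bar s=\sum\nu_js_j$, and $\chi=\int_0^\infty e^{-a}e^{-\ii\omega a}\,da=1/(1+\ii\omega)$. Suppose that for every $j$
\begin{align}
(1-\kappa)s_j+\bar s-2\langle z_j,\zeta\chi\rangle&\ge\mu/\kappa,\label{eq:down}\\
s_j+\bar s-2\langle z_j,\zeta\overline\chi\rangle&\le\beta_j.\label{eq:up}
\end{align}
Then $\lc\ge\mu$. If $\omega=0$, memoryless policies suffice.
\end{lemma}

\begin{IEEEproof}
Fix $0<\mu'<\mu$ and let $M=\mu'n^2$. For a vertex $v$ of class $j$, write $z_v=z_j$ and $s_v=s_j$, and set
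\[
Z_v=\big(z_ve^{\ii\omega t_v},\ \sqrt{\sigma_v-|z_v|^2}\;e_v\big)\in\mathbb C\oplus\ell^2 .
\]
Here the $e_v$ are orthonormal, and $\sigma_v\ge s_v$ will be chosen below. If the helper $u$ has age $a_u$ at the birth of $v$, then
\begin{equation}\label{eq:policy}
h(u,v)=\sigma_u+\sigma_v-2\langle z_ue^{-\ii\omega a_u},z_v\rangle .
\end{equation}
Condition \eqref{eq:birth} becomes
\begin{equation}\label{eq:birth2}
(n-1-k)\sigma_v+\sum_{u\in H_v}\sigma_u-2\Big\langle\sum_{u\in H_v}z_ue^{-\ii\omega a_u},z_v\Big\rangle\ge\frac Mk .
\end{equation}
Initial vertices take $\sigma_v=s_v$. A newcomer takes the least $\sigma_v\ge s_v$ that satisfies \eqref{eq:birth2}. Since $n-1-k\sim(1-\kappa)n$, all the $\sigma_v$ are bounded by a constant independent of $n$ and of the history. By Lemma~\ref{lem:dist}, the policy supports $M$.

Call a newcomer \emph{exceptional} if $|\frac1n\sum_uz_ue^{-\ii\omega a_u}-\zeta\chi|>\theta$. For a small enough constant $\theta>0$ and large $n$, \eqref{eq:down} shows that all other newcomers have $\sigma_v=s_v$.

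By the ergodic theorem, we may compute long-run averages in the stationary regime. There the failed node is uniform and, given this node, the ages of the others are independent with density $e^{-a}$. By Chebyshev's inequality, a newcomer at any given node is exceptional with probability $O(1/n)$. Given the past, it serves as a helper in $O(n)$ repairs on average. Hence, for a fixed helper node, only a fraction $O(1/n)$ of the repairs have $u$ or $v$ exceptional.

By \eqref{eq:policy}, the average upload of a node of class $j$ is therefore $s_j+\bar s-2\langle z_j\chi,\zeta\rangle+o(1)$. This is at most $\beta_j+o(1)$ by \eqref{eq:up}. Multiplying $h$ and $M$ by $1-o(1)$ makes the policy admissible. If $\omega=0$ and $n$ is large, no newcomer is exceptional, and \eqref{eq:policy} is memoryless.
\end{IEEEproof}

Condition \eqref{eq:down} involves $\chi$ and condition \eqref{eq:up} involves $\overline\chi$, because a vertex downloads from earlier vertices and uploads to later ones. A phase offset between the classes therefore lets a class upload more than it downloads.

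\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
For $\eps=0$, take $z_j=0$ and $s_j=1/2$. For $0<\eps<1/2$, put
\[
\eta=\frac{\rho^2\eps^2}{2(1-2\eps)},\qquad \omega^2=\frac{\rho\eps}{2\eta},\qquad \zeta=\sqrt{\eta(1+\omega^2)},
\]
\[
z_j=\zeta-\ii\,\frac{\rho(1+\omega^2)}{2\zeta\omega}\,\delta_j,\qquad s_j=\frac12+\eta+(1-\rho)\delta_j .
\]
Since $\sum\nu_j\delta_j=0$, we have $\sum\nu_jz_j=\zeta$ and $\bar s=\frac12+\eta$. Next,
\[
|z_j|^2\le\eta+\eta\omega^2+\frac{\rho^2\eps^2}{4\eta\omega^2}+\frac{\rho^2\eps^2}{4\eta}=\eta+\rho\eps+\frac12-\eps\le s_j .
\]
Finally, $2\langle z_j,\zeta\chi\rangle=2\eta+\rho\delta_j$ and $2\langle z_j,\zeta\overline\chi\rangle=2\eta-\rho\delta_j$. So the left side of \eqref{eq:up} is $1+\delta_j=\beta_j$. As $(1-\kappa)(1-\rho)=\rho$, the left side of \eqref{eq:down} is $1-\kappa/2-\kappa\eta$. Lemma~\ref{lem:rot} gives $\lc\ge c_0-\kappa^2\eta$, which is the claim.
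\end{IEEEproof}

\subsection{The random-collector bound on $\ccap$}
Number the classes so that $|\delta_1|=\eps$. Let group $1$ be class $1$, and let group $2$ consist of all the other nodes. The limiting fractions of the groups are $w_1=\nu_1$ and $w_2=1-\nu_1$. Their total budgets, divided by $n$, tend to $w_1+w_1\delta_1$ and $w_2-w_1\delta_1$.

The next lemma considers a collector that selects nodes at random according to their group and age.

\begin{lemma}\label{lem:dual}
Let $(m_1,m_2)$ be a random pair of measurable functions on $[0,\infty)$ with finitely many outcomes. Suppose that every outcome satisfies $0\le m_j(t)\le e^{-t}$ and $w_1\int m_1+w_2\int m_2\ge\kappa$. Suppose also that
\begin{equation}\label{eq:price}
\E\int m_j(t)\,dt-e^a\,\E\int m_j(t)m_i(t+a)\,dt\le p_i\qquad(i,j\in\{1,2\},\ a\ge0).
\end{equation}
Then
\begin{equation}\label{eq:dual}
\uc\le w_1p_1+w_2p_2+w_1\delta_1(p_1-p_2).
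\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\phi_j(t)=e^tm_j(t)\in[0,1]$. The left side of \eqref{eq:price} equals
\begin{equation}\label{eq:cutprob}
\int_0^\infty\E\big[e^{-t}\phi_j(t)\big(1-e^{-t}\phi_i(t+a)\big)\big]\,dt .
\end{equation}
Replacing $\phi_j$ by $(1-\theta)\phi_j+\theta$ changes this by at most $2\theta$. Since $\theta>0$ is arbitrary, we may assume that $w_1\int m_1+w_2\int m_2>\kappa$ in every outcome.

Consider an admissible policy that supports $M$. Draw $(\phi_1,\phi_2)$ independently of the failures. At time $T'$, form a set $D$ by including each active noninitial vertex independently, with probability $\phi_j(t)$ if it has group $j$ and age $t$. Given $(\phi_1,\phi_2)$, the nodes are represented in $D$ independently, with probabilities $\int_0^{T'}m_j$. So $\Pr(|D|\ge k)=1-o(1)$, uniformly over all $T'$ larger than some constant. On this event the edges entering $D$ have total weight at least $M$.

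Now fix an edge $(u,v)$ from group $i$ to group $j$, where $u$ is noninitial and has age $a$ at time $t_v$. Condition on the history up to $t_v$, which determines $h(u,v)$. The two vertices survive for a further time $t$ independently, each with probability $e^{-t}$. So the integrand in \eqref{eq:cutprob} is the conditional probability that the edge enters $D$ at time $t_v+t$. Integrated over all times, the expected contribution of this edge to the cut is at most $p_ih(u,v)$.

The edges leaving initial vertices have finite expected total weight, and each contributes at most its weight to this integral. Integrate over $T'\le T$, divide by $T$, and apply \eqref{eq:budget}. We obtain
\[
(1-o(1))M\le n\sum_{i=1,2}p_i\cdot(\text{total budget of group }i),
\]
and \eqref{eq:dual} follows.
\end{IEEEproof}

The choice $m_1=m_2=\kappa e^{-t}$ gives $\uc\le c_0$. To do better, we add to $m_1$ a small multiple of a difference quotient. For $e^{-t}$ this would violate $0\le m_1\le e^{-t}$, because of the jump at $t=0$. We therefore use a function with the same autocorrelation and only small jumps. The following lemma is proved in the Appendix.

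\begin{lemma}\label{lem:profile}
Fix $\theta\in(0,1)$. For every sufficiently small $y\ne0$, there are numbers $K>0$ and $\tau=O(y^2)$ with $K\tau=y$, and a random function $g:\mathbb R\to[0,\infty)$ that has finitely many outcomes and vanishes for $t<0$, with the following properties. Put $g^*(t)=(1+K)g(t)-Kg(t-\tau)$.
\begin{enumerate}
\item Always $\int g=1$, and $\E\int g(t)g(t+a)\,dt=\frac12e^{-|a|}$ for all $a\in\mathbb R$.
\item Both $g(t)$ and $g^*(t)$ are at most $(1+\theta)e^{-t}$.
\item The negative part of $g^*$ is $O(y^2)$ and vanishes outside an interval of length $O(|y|)$.
\end{enumerate}
The implied constants depend only on $\theta$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\eps>0$. Fix $\theta\in(0,1)$ with $\kappa(1+\theta)<1$, and apply Lemma~\ref{lem:profile} with a small $y\neq0$. Let $X=O(|y|)$ be a two-valued random variable, independent of $g$, to be chosen later. Put
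\[
b_1=\kappa+w_2X,\qquad b_2=\kappa-w_1X,\qquad \tilde m_1=b_1g^*,\qquad \tilde m_2=b_2g .
\]
Let $m_j$ be the positive part of $\tilde m_j$. It vanishes for $t<0$ and is at most $e^{-t}$. Also $w_1\int m_1+w_2\int m_2\ge w_1b_1+w_2b_2=\kappa$.

1. We first bound the left side of \eqref{eq:price}. For $a\ge0$, expand $\E\int\tilde m_j(t)\tilde m_i(t+a)\,dt$ using property 1. The result is a combination of the values of $\frac12e^{-|x|}$ at $x=a$ and $x=a\pm\tau$. The values at $a\pm\tau$ occur only with nonpositive coefficients. Since $e^{-|x|}\le e^{-x}$, with equality at $x=a$, we get
\[
e^a\,\E\int\tilde m_j(t)\tilde m_i(t+a)\,dt\ge\tfrac12\lambda_i^+\lambda_j^-\,\E[b_ib_j],
\]
where $\lambda_2^\pm=1$ and $\lambda_1^\pm=1+K-Ke^{\pm\tau}=1\mp y+O(|y|^3)$.

By property 3, $\int m_j=b_j+O(|y|^3)$. Next, real numbers satisfy $x^+x'^+\ge xx'-x^-x'^-$. So passing to positive parts lowers the correlation by $O(|y|^5)$ at most, and does not lower it at all when $a>1$. Thus, uniformly in $a$, the left side of \eqref{eq:price} is at most $P_{ij}+O(|y|^3)$, where
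\[
P_{ij}=\E b_j-\tfrac12(1-y\mathbf 1_{i=1})(1+y\mathbf 1_{j=1})\,\E[b_ib_j].
\]

2. We choose $X$ so that $P_{i1}=P_{i2}$ for both $i$. Put $d=\E X$ and
\[
Y=(1+y)b_1-b_2=\kappa y+(1+w_2y)X .
\]
The two conditions are $\E[b_1Y]=2d/(1-y)$ and $\E[b_2Y]=2d$. Taking their weighted mean and their difference, we obtain the equivalent pair
\[
\kappa\,\E Y=2d\Big(1+\frac{w_1y}{1-y}\Big),\qquad \E[XY]=\frac{2dy}{1-y}.
\]
The first equation is linear in $d$, and the second then determines $\E X^2$:
\[
d=\frac{\kappa^2y}{2-\kappa}+O(y^2),\qquad \E X^2=\kappa^2y^2+O(|y|^3).
\]
Since $\kappa<2-\kappa$, the required value of $\E X^2$ exceeds $d^2$ for small $y$. So there is a two-valued $X=O(|y|)$ with these moments.

3. Write $P_i=P_{i1}=P_{i2}$. Then
\begin{align*}
w_1P_1+w_2P_2&=\sum_{i,j}w_iw_jP_{ij}=\kappa-\tfrac12\E[(\kappa-w_1yb_1)(\kappa+w_1yb_1)]=c_0+\tfrac12\kappa^2w_1^2y^2+O(|y|^3),\\
P_1-P_2&=P_{12}-P_{22}=\tfrac12\E[b_2(yb_1-X)]=\kappa^2\rho y+O(y^2).
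\end{align*}
Lemma~\ref{lem:dual}, with $p_i=P_i+O(|y|^3)$, gives
\[
\uc\le c_0+\kappa^2\big(\tfrac12w_1^2y^2+\rho\,w_1y\,\delta_1\big)+O(|y|^3+\eps y^2).
\]
A small $y$ of sign opposite to $\delta_1$ shows that $\uc<c_0$. For small $\eps$, the choice $y=-\rho\delta_1/w_1$ gives $\uc\le c_0-\frac12\kappa^2\rho^2\eps^2+O(\eps^3)$. For all other $\eps$, the stated bound follows from $\uc\le c_0$ by enlarging $C$.
\end{IEEEproof}

\subsection{Policies without memory}
The next result isolates the part of the gain that requires knowledge of the past.

\begin{theorem}\label{thm:memless}
If only memoryless policies are allowed, every limit point of $\ccap/n^2$ equals
\[
c_0\Big(1-\frac{(1-\kappa)^2}{\kappa(2-\kappa)}\,\eps^2+O(\eps^3)\Big)\qquad(\eps\to0).
\]
The implied constant depends only on $\kappa$ and the $\nu_j$.
\end{theorem}

\begin{IEEEproof}
With $\bar\beta=1$, the claimed value is $c_0-\frac12(1-\kappa)^2\eps^2+O(\eps^3)$. The case $\eps=0$ was covered above. For the lower bound, use Lemma~\ref{lem:rot} with $\omega=0$ and
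\[
\eta=\frac{(1-\kappa)^2\eps^2}{2\kappa^2(1-2\eps)},\qquad z_j=\sqrt\eta+\frac{(1-\kappa)\delta_j}{2\kappa\sqrt\eta},\qquad s_j=\frac12+\eta+\frac{\delta_j}\kappa .
\]
Then $s_j-z_j^2=\frac12+\delta_j-(\frac12-\eps)\delta_j^2/\eps^2\ge0$. Conditions \eqref{eq:down} and \eqref{eq:up} hold with equality for $\mu=c_0-\kappa^2\eta$.

For the upper bound, note that almost surely every ordered set $D$ of distinct nodes occurs as a run of consecutive failures. The resulting cut contains the download from node $u$ to node $v$ exactly when $v\in D$ and $u$ is not an earlier element of $D$.

Include the nodes of group $j$ in $D$ independently with probability $b_j$, where $b_1=\kappa+w_2d$, $b_2=\kappa-w_1d$, and $d$ is small. An arbitrarily small increase of these probabilities ensures that $|D|\ge k$ with probability $1-o(1)$. Order each group uniformly at random. Put group $1$ first with probability $\pi$, and group $2$ first otherwise. A download from group $i$ to group $j$ is then cut with probability $P_{ij}$, where
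\[
P_{jj}=b_j-\tfrac12b_j^2,\qquad P_{12}=b_2-\pi b_1b_2,\qquad P_{21}=b_1-(1-\pi)b_1b_2 .
\]
Choose $\pi=\frac12+O(|d|)$ so that $P_{21}=P_{22}$. Then $P_{12}=P_{11}+d^2/2$.

The downloads from a node, summed over the $n-1$ possible newcomers, total at most $n$ times its budget. So \eqref{eq:dual} holds with $p_1=P_{12}$ and $p_2=P_{22}$. Its right side is
\[
c_0+\tfrac12w_1^2d^2+(1-\kappa)w_1d\,\delta_1+O(\eps d^2).
\]
Now take $d=-(1-\kappa)\delta_1/w_1$.
\end{IEEEproof}

At rate $1/2$, for instance, knowing the ages of the helpers divides the second-order loss by nine.

\section{Networks With a State-Aware Collector}\label{sec:memory}

We now let the collector choose its $k$ nodes, and we allow finite storage $\alpha=\alpha_0n$, where $0<\alpha_0\le\infty$.

\begin{theorem}\label{thm:aware}
Suppose that all the budgets are equal, or that $\alpha_0\ge\max_j\beta_j$. Then
\begin{equation}\label{eq:aware}
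\lim_{n\to\infty}\frac{\ccap^m}{n^2}=\min\Big\{\kappa\alpha_0,\ \int_0^1\min(\alpha_0,\bar\beta x)\,dx\Big\}.
\end{equation}
\end{theorem}

The cut-set bound of \cite{Dimakis} is the same integral taken over $[1-\kappa,1]$ only. It reaches $\kappa\alpha_0$ at the minimum-storage regenerating point $\bar\beta=\alpha_0/(1-\kappa)$. For equal budgets and $\kappa\ge1/2$, the right side of \eqref{eq:aware} first reaches $\kappa\alpha_0$ at half of this bandwidth. It is remarked in \cite{EB} that knowledge of the state does not help when the budgets are equal. This is true for equal downloads, but it fails once the policy is optimized.

The main step is the next lemma. Its download pattern is a perturbation of the family repair scheme of \cite{Ahmad} with two families. That pattern loses information when one family fails many times in a row, so we add expensive repairs that are rarely used.

\begin{lemma}\label{lem:bip}
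If all the budgets equal $1/2$ and $1-\kappa\le\alpha_0<1/2$, then $\liminf\ccap^m/n^2\ge\alpha_0(1-\alpha_0)$.
\end{lemma}

\begin{IEEEproof}
Fix a small $\theta>0$ and put
\[
s=\max(\lceil\alpha_0n\rceil,n-k),\qquad \ell=\theta^2n,\qquad \alpha'=s+\ell,\qquad M=s(n-s)-(\theta n+1)\alpha' .
\]
We will maintain a file of size $M$ with storage $\alpha'$ and average upload at most $\frac12+\theta+o(1)$. Since $s/n\to\alpha_0$, scaling by $1-O(\theta)$ and letting $\theta\to0$ will prove the lemma.

Split the nodes into halves $A$ and $B$ whose sizes differ by at most one. Both have at least $s$ nodes when $n$ is large. In a \emph{normal} repair, the newcomer downloads $1+\theta$ from each helper in the opposite half and $\theta$ from each helper in its own half. In a \emph{full} repair, it downloads $M$ from every helper.

Order the active vertices by age, breaking the initial ties once and for all. Call a state \emph{balanced} if, for every $l$, the numbers of vertices of $A$ and of $B$ among the $l$ youngest differ by at most $\ell$.

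1. \emph{A potential.} For a set $S$ of active vertices and $v\in S$, let $d_S(v)$ be the size of the half opposite to $v$, minus the number of vertices of $S$ in that half that are older than $v$. Thus $d_S(v)$ is at least the number of active vertices in the opposite half that are younger than $v$. Define
\[
F(S)=\sum_{v\in S}\big(\min(s,d_S(v))+\ell\big).
\]
In a balanced state, $F$ has the following three properties.

(i) \emph{$F$ is nondecreasing.} Add a vertex $u$, say from $A$, to obtain the set $S'$. The new term is $\min(s,d_{S'}(u))+\ell$. The other terms that change belong to vertices $v\in B$ that are younger than $u$ and have $d_{S'}(v)<s$. Each of them drops by one. There are at most $d_{S'}(u)$ such vertices. The oldest of them has fewer than $s$ younger vertices in $A$, so by balance there are also at most $s+\ell$ of them. The net change is therefore nonnegative.

(ii) \emph{Some set $D$ of size $n-s\le k$ has $F(D)\ge s(n-s)$.} Let $D$ omit the $s$ youngest vertices of $B$. Each $v\in A$ has $d_D(v)\ge s$. Each $v\in D\cap B$ has at least $s$ younger vertices in $B$, and so at least $s-\ell$ in $A$. Hence every term of $F(D)$ is at least $s$.

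(iii) \emph{$F(S)\ge M$ if $S$ omits at most $\theta n+1$ active vertices.} This follows from (i) and (ii), because removing a vertex lowers $F$ by at most $\alpha'$.

2. \emph{Two invariants.} Consider the following statements about active sets:
\begin{itemize}
\item[(I)] $r(S)\ge\min(M,F(S))$ for all $S$;
\item[(II)] $r(S)\ge M$ for every $S$ of size $n-1$ and for some $S$ of size $k$.
\end{itemize}
Both hold initially, when $r(S)=|S|\alpha'$. In a balanced state, (I) implies (II).

Let $v$ be a newcomer and $S\subseteq H_v$. Distinguishing on which side of a cut $v_{\rm in}$ lies, we find
\begin{equation}\label{eq:rec}
r(S\cup\{v\})\ge\min\Big\{r(S)+\alpha',\ \min_{S\subseteq T\subseteq H_v}\Big(r(T)+\sum_{u\in H_v\setminus T}h(u,v)\Big)\Big\}.
\end{equation}

A normal repair between two balanced states preserves (I). Indeed, the first term in \eqref{eq:rec} is at least $\min(M,F(S\cup\{v\}))$. If $|H_v\setminus T|\le\theta n$, then $r(T)\ge M$ by (iii). Otherwise the sum in \eqref{eq:rec} is at least
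\[
d_{T\cup\{v\}}(v)+\theta^2n\ge F(T\cup\{v\})-F(T),
\]
and $F(T\cup\{v\})\ge F(S\cup\{v\})$ by (i).

A full repair preserves (II) in any state. Indeed, (II) and \eqref{eq:rec} give
\begin{equation}\label{eq:full}
r(S\cup\{v\})\ge\min(M,r(S)+\alpha')\ge\min(M,r(S\cup\{v'\})),
\end{equation}
where $v'$ is the vertex that $v$ replaces. Moreover, suppose that all the active vertices were created by such repairs. Applying the first inequality in \eqref{eq:full} in order of birth gives $r(S)\ge\min(M,|S|\alpha')$, so (I) holds.

3. \emph{The policy.} Perform normal repairs as long as the states before and after the repair are balanced. Otherwise, perform full repairs until every node has been replaced, and then return to the first rule. By step 2, (II) holds at all times.

In the stationary regime the age order is uniformly distributed. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the long-run frequency of unbalanced states is at most $2ne^{-\Omega(\theta^4n)}$. A run of full repairs has expected length $O(n\log n)$, and each of them costs a helper $M=O(n^2)$. So full repairs add $o(1)$ to the average upload. Normal repairs contribute at most $\frac12+\theta+o(1)$.
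\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:aware}]
\emph{Upper bound.} Clearly $M\le k\alpha$. Fix $t_*\in(0,\infty]$ and put $x=1-e^{-t_*}$. At any time after the initial vertices have failed, consider the following cut. Its sink side consists of $v_{\rm out}$ for all active $v$, and of $v_{\rm in}$ for the active $v$ of age less than $t_*$. This cut separates the source from every collector, so its weight is at least $M$.

On average over time it contains $n(1-x)$ storage edges. A download $(u,v)$ belongs to it at time $t_v+t$ exactly when $t<t_*$, $v$ is active, and $u$ is not. Given the history up to $t_v$, this happens for an expected time
\[
\int_0^{t_*}e^{-t}(1-e^{-t})\,dt=x^2/2 .
\]
Averaging as in Lemma~\ref{lem:dual} gives $M/n^2\le\alpha_0(1-x)+\bar\beta x^2/2+o(1)$, where the first term is absent if $x=1$. The choice $x=\min(1,\alpha_0/\bar\beta)$ yields the integral in \eqref{eq:aware}.

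\emph{Lower bound.} Suppose first that the budgets are equal, $\alpha_0<\bar\beta$, and $\kappa>1/2$. If $\bar\beta$ exceeds $\alpha_0/(2-2\kappa)$, reduce it to this value. This does not change the right side of \eqref{eq:aware}. After scaling to $\bar\beta=1/2$, the claim is Lemma~\ref{lem:bip}.

In the remaining cases, either $\alpha_0\ge\max\beta_j$, or the budgets are equal and $\kappa\le1/2$. If $\alpha_0=\infty$, replace it with a large finite value. Let $\mu>0$ be less than the right side of \eqref{eq:aware}, so that $\mu<\kappa\alpha_0$ and $2\mu<\bar\beta$. Split the file into $p=\lceil\mu n/\alpha_0\rceil\le k$ pieces of size $\alpha$, and store each piece on its own pair of nodes. A failed holder copies its partner, and a failed idle node downloads nothing. The collector reads one holder of each piece.

A holder uploads $\alpha_0$ per failure on average. We let each node be a holder for a fraction of the time proportional to its budget. For class $j$ this fraction tends to $2\mu\beta_j/(\alpha_0\bar\beta)$. In both cases this is less than $1$ and less than $\beta_j/\alpha_0$. The fractions sum to $2p$, so they form a convex combination of indicator vectors of sets of size $2p$.

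Cycle through these sets, with durations proportional to their coefficients. To move a copy to an idle node, wait until that node fails, let it download the copy, and release the former holder. For fixed $n$, a change of set has bounded cost and bounded expected duration. The policy is therefore admissible when the cycle is long enough.
\end{IEEEproof}

For the network of Example~\ref{ex:one}, Theorem~\ref{thm:aware} gives the exact limit $0.75$. The lower bound of \cite[Thm.~5]{EB} is about $0.712$.

\section{Extensions: Aging nodes}\label{sec:aging}

We return to retrieval from any $k$ nodes, with $\alpha=\infty$. Lemma~\ref{lem:dist} makes no assumption on the failure process, so the rotating protocol also applies to lifetimes that are not exponential.

\begin{theorem}\label{thm:aging}
Let all the budgets equal $\beta$. Suppose that the lifetimes of the vertices are independent copies of a random variable $L$ that has a density and mean $1$. Put $\lambda=\inf_{\omega>0}\E[\sin\omega L]/\omega\le0$. Then
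\[
\lc\ge\beta\Big(\kappa-\frac{\kappa^2}{2(1-\lambda)}\Big).
\]
If $L\ge t_0$ almost surely for some $t_0>0$, then $\lambda<0$, and so $\lc>c_0$.
\end{theorem}

\begin{IEEEproof}
A renewal process whose lifetimes have a density and a finite mean can be coupled to agree eventually with its stationary version, and that version is mixing \cite{Asmussen}. Long-run averages may therefore again be computed in the stationary regime. There the ages of the helpers at a failure are independent with density $\Pr(L>a)$.

Whatever the past, a node fails $O(1+t)$ times on average in an interval of length $t$. So a newcomer again serves in $O(n)$ repairs on average. The proof of Lemma~\ref{lem:rot} thus applies with
\[
\chi=\int_0^\infty\Pr(L>a)e^{-\ii\omega a}\,da,\qquad \operatorname{Re}\chi=\frac{\E\sin\omega L}{\omega}<1 .
\]
Use one class, with $z_1$ real and $z_1^2=s_1=\beta/(2-2\operatorname{Re}\chi)$. Then \eqref{eq:up} is an equality, and the left side of \eqref{eq:down} is $\beta-\kappa s_1$. Optimizing over $\omega$ gives the bound.

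If $\lambda=0$, the continuous integrable function $\Pr(L>|a|)$ has a nonnegative Fourier transform, so it is a characteristic function. A characteristic function that equals $1$ near the origin is identically $1$. This rules out $L\ge t_0$.
\end{IEEEproof}

This policy keeps the file retrievable under every sequence of failures. The law of $L$ is used only to meet the budgets.

\section{Concluding Remarks}

For large networks with unconstrained storage, we determined the dynamical capacity at every fixed rate up to an error of third order in the spread of the budgets. We did not find its exact value for a fixed $\eps>0$, nor prove that $\lc=\uc$. Our explicit lower bound requires $\eps<1/2$.

For a state-aware collector we found the exact limit, except when the budgets are unequal and $\alpha_0<\max\beta_j$. For aging nodes we have only a lower bound. It would also be of interest to extend Lemma~\ref{lem:dist} to finite storage, and to realize the rotating protocol by explicit codes over a fixed field.

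\appendix[Proof of Lemma~\ref{lem:profile}]

Let $W\ge4$ be a constant to be chosen. Below, $C$ denotes absolute constants, and $c_W,C_W$ denote positive constants that depend only on $W$.

1. \emph{Splitting the spectrum.} Let $g_0$ and $q$ vanish for $t<0$ and have the Laplace transforms
\[
\hat g_0(p)=\frac{W^2}{(p+1)(p+W)^2},\qquad \hat q(p)=\frac{p(p+\sqrt2\,W)}{(p+1)(p+W)^2}.
\]
Then $\int g_0=1$, $\int q=0$, and $|\hat g_0(\ii\omega)|^2+|\hat q(\ii\omega)|^2=1/(1+\omega^2)$. Hence the autocorrelations of $g_0$ and $q$ add up to $\frac12e^{-|a|}$.

For $t\ge0$ we have $e^tg_0(t)=\int_0^tW^2xe^{-(W-1)x}\,dx$. This function is increasing, and it lies within $C/W$ of $1$ for $t\ge1/2$. Also
\begin{equation}\label{eq:g0}
g_0(t)\ge c_Wt^2\quad(0\le t\le\tfrac12),\qquad |g_0'(t)|\le C_W\min(t^+,e^{-t})\quad(t\in\mathbb R).
\end{equation}
Partial fractions give $q(t)=q_1e^{-t}+(q_2+q_3Wt)e^{-Wt}$ for $t\ge0$, where
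\[
q_1=-\frac{\sqrt2\,W-1}{(W-1)^2},\qquad q_2=1-q_1,\qquad q_3=\frac{(\sqrt2-1)W}{W-1}.
\]
Thus $q(0)=1$ and
\begin{equation}\label{eq:q}
|q'(x)|\le C\big(We^{-Wx/2}+W^{-1}e^{-x}\big)\qquad(x>0).
\end{equation}

2. \emph{Spreading the jump.} The Rudin--Shapiro sign sequences are defined by $A_0=B_0=(1)$ and the concatenations $A_{j+1}=(A_j,B_j)$ and $B_{j+1}=(A_j,-B_j)$. The aperiodic autocorrelations of $A_j$ and $B_j$ cancel at every nonzero shift \cite{Golay,Rudin}. In particular, the sum of either sequence is at most $2^{(j+1)/2}$ in absolute value.

A block of $l$ consecutive entries splits into aligned dyadic blocks, at most two of each length. Each of these is $\pm A_i$ or $\pm B_i$ for some $i$. So the sum over the block is at most $10\sqrt l$ in absolute value.

Let $\gamma>0$ be a second constant to be chosen. Put $K=\gamma^2/|y|$ and $\tau=y/K$, so that $|\tau|=y^2/\gamma^2$ and $K\sqrt{|\tau|}=\gamma$. We assume $y$ is so small that $|\tau|<1/2$. Choose $N=2^j\ge\max(W,1/|\tau|)$. Let $(x_0,\dots,x_{N-1})$ be uniform on $\{\pm A_j,\pm B_j\}$, and define
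\[
\xi(t)=N^{-1/2}\sum_{l=0}^{N-1}x_l\,q(t-1-l/N),\qquad g=g_0+\xi .
\]
Then $\xi$ vanishes for $t<1$, $\int\xi=0$, and $\E\xi=0$. By the cancellation above, the expected autocorrelation of $\xi$ is that of $q$. This proves property 1.

3. \emph{Size of $\xi$ and of its increments.} Let $R(t)=N^{-1/2}\sum_{l:\,1+l/N\le t}x_l$. This function is constant on $(-\infty,1)$ and on $[2,\infty)$, and
\[
|R(t)-R(t')|\le10\min\big(1,\sqrt{|t-t'|+1/N}\big).
\]
Summation by parts gives
\begin{equation}\label{eq:parts}
\xi(t)=-\int_0^\infty q'(x)\big(R(t)-R(t-x)\big)\,dx=R(t)+\int_0^\infty q'(x)R(t-x)\,dx .
\end{equation}
In the first integral only $x\ge t-2$ contributes, and there $e^t\le e^2e^x$. By \eqref{eq:q},
\[
e^t|\xi(t)|\le C\int_0^\infty We^{-Wx/4}\sqrt{x+1/N}\,dx+\frac CW\le CW^{-1/2}.
\]
Fix $W$ so large that $0\le e^tg(t)\le1+\theta/2$ for all $t$, and $e^tg(t)\ge1/2$ for $t\ge1/2$.

The function $R(t)-R(t-\tau)$ vanishes outside $[0,3]$ and is at most $15\sqrt{|\tau|}$ in absolute value. The last expression in \eqref{eq:parts} therefore gives $|\xi(t)-\xi(t-\tau)|\le C_W\sqrt{|\tau|}\,e^{-t}$. Together with \eqref{eq:g0}, this yields
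\[
|g^*(t)-g(t)|=K|g(t)-g(t-\tau)|\le C_W(\gamma+|y|)e^{-t}.
\]
Fix $\gamma$ so that the right side is at most $\frac\theta2e^{-t}$ for all small $y$. Then property 2 holds, and $g^*(t)\ge0$ for $t\ge1/2$.

4. \emph{The negative part.} For $t\le1/2$ we have $\xi(t)=\xi(t-\tau)=0$. So \eqref{eq:g0} gives
\[
g^*(t)\ge c_W(t^+)^2-C_W|y|\,(t+|\tau|)^+ .
\]
Since $\tau=O(y^2)$, the right side is negative only for $-|\tau|<t\le O(|y|)$, and there it is $O(y^2)$ in absolute value. This proves property 3. \hfill\IEEEQED

\end{document}
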